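# An oracle inequality for moment selection with many moment inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much power moment selection can recover in a model with many moment inequalities. The benchmark is an oracle who knows the slackness of every inequality and uses the corresponding critical value $c$ for the largest $t$-statistic. We construct a feasible critical value from the path of the nonnegative Lasso. The resulting test controls asymptotic size uniformly, and with high probability it rejects whenever the statistic exceeds $c$ by a margin of order $(c\ln c)^{1/3}$. This holds for every alternative and every correlation matrix, and the margin does not depend on the number of inequalities. The leading constant, one, cannot be improved in general. Tests that use only the $t$-statistics lose a factor of exactly $\sqrt2$ in the worst case. Existing two-step methods lose an unbounded factor.

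## 1 Introduction

Partially identified models often imply far more moment inequalities than there are observations. Chernozhukov, Chetverikov and Kato (2019; CCK hereafter) test $p$ such inequalities with the largest of the $p$ $t$-statistics, leaving their correlation unrestricted. Slack inequalities inflate the critical value, so CCK discard some of them in a first step, in the spirit of Hansen (2005) and Andrews and Soares (2010). Bugni, Caner, Kock and Lahiri (2016; BCKL hereafter) propose a Lasso-based first step. Bai, Santos and Shaikh (2022) extend the recentering method of Romano, Shaikh and Wolf (2014) to this setting.

BCKL observe that global minimax optimality cannot rank these procedures, because it holds even without selection. They therefore compare first steps with one another. This leaves open how good a first step can be. The natural target is the critical value $c^O$ that one would use if the slackness of every inequality were known. Slackness cannot be consistently estimated on the scale of a standard error, so it is not clear that a valid test can approach this target.

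We show that it can. Existing first steps apply a negative threshold to the $t$-statistics, so as to keep the binding inequalities. We apply a *positive* threshold $t$, which typically discards most of them. We then compensate with a critical value of the approximate form $\sqrt{t^2+w^2}$, where $w$ is a bootstrap critical value for the retained inequalities. Finally, we minimize over $t$.

We establish four results. First, the test controls asymptotic size uniformly under the assumptions that BCKL use for the bootstrap. Second, it satisfies an oracle inequality with leading constant one, for every configuration of slack and violated inequalities and every correlation matrix. Third, no conventional two-step method satisfies such an inequality with any constant. Fourth, the best constant for tests that use only the $t$-statistics is $\sqrt2$, and a self-normalized version of our test attains it. Thus information beyond the $t$-statistics is needed to adapt to slackness, even relative to an oracle that ignores correlation.

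The results have two limitations. Our numerical constants are large, so the contribution concerns what is attainable asymptotically, and we report no simulations. Also, we do not know whether the order of the remainder in the oracle inequality is optimal.

Several earlier papers address adaptation to slackness. The tests of Andrews, Roth and Pakes (2023) and Cox and Shi (2023) are unaffected by inequalities whose slackness diverges, with $p$ fixed. For the related problem of argmin inference, Kim and Ramdas (2025) use sample splitting to obtain a local minimax rate. Their rate counts competitors up to a diverging multiple of $\sqrt{\ln p}$ standard errors away, and so it does not capture the gains studied here. For a fixed threshold, our self-normalized test agrees to first order with the conditionalized Bonferroni test of Zhao, Small and Su (2019) and Ellis, Pecanka and Goeman (2020), who establish validity under independence or restricted dependence.

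The square-root formula comes from Chatterjee, Dembo and Ding (2013). They prove it to first order for level sets of centered Gaussian fields, by rotating two independent copies of the field. Ding, Eldan and Zhai (2015) develop this argument, and Ota (2026) obtains sharp upper bounds for near-maximizer sets in the presence of a drift. We use the same rotation idea. What we add is a lower bound under an arbitrary nonpositive drift, with a dimension-free additive error, that remains informative close to the maximum.

Section 2 gives the setup. Sections 3 and 4 introduce the first step and the critical values. Section 5 studies power, and Section 6 concludes. The proofs are in the appendix.

Throughout, $\varphi$ and $\Phi$ are the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $x_+=\max\{x,0\}$. The norm $\|\cdot\|_\infty$ is the largest absolute entry. The letter $C$ denotes a universal constant that may change between occurrences.

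## 2 Setup

Fix a parameter value $\theta$, which we suppress. We observe moment functions $X_1,\dots,X_n\in\mathbb R^p$ with mean $\mu$, and test
$$H_0:\ \mu_j\le0\text{ for all }j\qquad\text{vs.}\qquad H_1:\ \mu_j>0\text{ for some }j.$$
A moment equality is written as two inequalities. Confidence sets are obtained by inverting the test.

### 2.1 Assumptions

**Assumption A.1.** The vectors $X_i$ are i.i.d., with variances $\sigma_j^2\in(0,\infty)$ and correlation matrix $\Omega$, and $n,p\ge2$.

Let $Z_{ij}=(X_{ij}-\mu_j)/\sigma_j$ and $L=\ln(pn)$. Define
$$M_n=\max_jE|Z_{1j}|^3,\qquad B_n=(E\|Z_1\|_\infty^4)^{1/4},\qquad \rho_n=\max\{M_n,B_n^2\}\,L^{7/2}n^{-1/2}.$$

**Assumption A.2.** $\rho_n\to0$, uniformly in $\theta$ and in the distribution of the data.

Assumption A.4 of BCKL implies Assumption A.2. The matrix $\Omega$ is unrestricted and may be singular.

### 2.2 Test statistic

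Let $\hat\mu_j$ and $\hat\sigma_j^2$ be the sample mean and variance, with divisor $n$. Let $\epsilon_1,\dots,\epsilon_n$ be i.i.d. standard normal variables independent of the data. Define
$$Y_j=\frac{\sqrt n\hat\mu_j}{\hat\sigma_j},\qquad T=\max_jY_j,\qquad Y_j^*=\frac1{\sqrt n}\sum_{i=1}^n\epsilon_i\frac{X_{ij}-\hat\mu_j}{\hat\sigma_j}.$$
If some $\hat\sigma_j$ vanishes, we set $Y=Y^*=0$.

Let $h_j=\sqrt n\mu_j/\sigma_j$, and let $G,G'$ be independent $N(0,\Omega)$ vectors. The *Gaussian model* is the limit experiment in which $Y=h+G$ and $Y^*=G'$. In that model, all our bounds hold for every $p$ with $\rho_n=0$, and the restrictions $\alpha,\eta\ge1/n$ imposed below are unnecessary.

### 2.3 The oracle

The *slackness profile* $\nu$ is given by $\nu_j=\min\{h_j,0\}$. For $\alpha\in(0,1/2]$, define
$$c^O=c^O(\nu,\Omega)=\text{the }(1-\alpha)\text{-quantile of }\max_j(\nu_j+G_j).$$
This is the smallest nonrandom critical value that is valid at the null point $\nu$. Recentering at any conservative estimate of $\nu$ gives a critical value at least as large.

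An oracle who ignores correlation would use the solution $\bar c^O$ of
$$\sum_j\bar\Phi(\bar c^O-\nu_j)=\alpha.$$
Under $H_1$, we have $0\le c^O\le\bar c^O\le\sqrt{2\ln(p/\alpha)}$.

The two oracles nearly coincide under independence. If $c=c^O(\nu,I)>0$, then $\sum_j\bar\Phi(c-\nu_j)\le-\ln(1-\alpha)\le2\alpha$. Since $\bar\Phi(x+y)\le e^{-xy}\bar\Phi(x)$ for $x,y\ge0$, it follows that $\bar c^O\le c+(\ln2)/c$.

## 3 The Lasso path as a first-step moment selection procedure

For $t\ge0$, the nonnegative Lasso minimizes $\sum_j(Y_j-m_j)^2+2t\sum_jm_j$ over $m\ge0$. Its solution is $m_j=(Y_j-t)_+$, with support
$$\hat J(t)=\{j:Y_j>t\}.$$
We measure the size of a nonempty set $J$ by the multiplier bootstrap (MB), or by the union bound that underlies self-normalized (SN) critical values:
$$w^{MB}(J)=\text{the median of }\max_{j\in J}Y_j^*\text{ given the data},\qquad w^{SN}(J)=\sqrt{2\ln|J|}.$$
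Both are set to zero for the empty set. Since $\bar\Phi(x)\le e^{-x^2/2}/2$ for $x\ge0$, we have $0\le w^{MB}\le w^{SN}$.

For intuition, suppose that the $Y_j$ are independent with common mean $x$. For $x<t<T$, counting exceedances gives
$$w^{MB}(\hat J(t))^2\approx(T-x)^2-(t-x)^2=T^2-t^2-2x(T-t).$$
Thus $\sqrt{t^2+w^2}$ lies above $T$ when the inequalities are slack, and below $T$ when they are violated. The next lemma establishes the first half of this statement for arbitrary slackness and correlation.

**Lemma 3.1.** *Consider the Gaussian model under $H_0$. Let $u\ge7/3$ and $\bar T=\operatorname{med}(T)+u$. For $0<r\le\bar T$, put $d=\bar T-\sqrt{\bar T^2-r^2}$. With probability at least $1-3e^{-u^2/2}$, we have $T\le\bar T$ and there is an index $j$ with*
$$Y_j\ge T-d\qquad\text{and}\qquad G'_j\ge r-7u.$$

A single rotation of $(G,G')$ does not suffice for the proof, because the appropriate angle depends on the unknown slackness. We group the inequalities by slackness and rotate each group by its own angle.

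## 4 Inference methods based on the Lasso path

For integers $r\ge1$ and real $w\ge0$, define
$$u_r=\sqrt{2\ln(6r(r+1)/\alpha)},\qquad R_\alpha(w)=1+\min\{r\ge1:\ r-8u_r>w\}.$$
The function $R_\alpha$ is nondecreasing, and $R_\alpha(w)=w+O(\sqrt{\ln w})$ as $w\to\infty$ (see Lemma A.2). For $B\in\{MB,SN\}$, our critical value is
$$\hat c^{B}=\min_{t\ge0}\sqrt{t^2+R_\alpha\big(w^B(\hat J(t))\big)^2}.\tag{4.1}$$
We reject when $T>\hat c^B$.

The minimum is attained at zero or at one of the positive $Y_j$. Once $Y$ is sorted, a running maximum of each bootstrap draw serves all thresholds. No penalty level has to be chosen.

**Theorem 4.1 (Size control).** *Under Assumption A.1 and $H_0$, for $\alpha\in[1/n,1/2]$,*
$$P(T>\hat c^{SN})\le P(T>\hat c^{MB})\le\alpha+C\rho_n.$$

Under Assumption A.2, both tests and their confidence sets are therefore uniformly asymptotically valid.

The constants in (4.1) were chosen to keep the proofs short. For example, $R_{0.05}(0)=41$, so (4.1) is not competitive by itself at conventional values of $p$. However, one can reject whenever BCKL's test rejects at level $\alpha$ or ours rejects at a level $\beta_n\to0$, with $\beta_n\ge1/n$. Under their assumptions, this combined test has uniform asymptotic level $\alpha$ and is never less powerful than theirs.

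## 5 Power comparison

### 5.1 Comparison with the oracle

The following is our main result.

**Theorem 5.1 (Oracle inequality).** *There is a universal constant $C_0$ with the following property. Suppose that Assumption A.1 and $H_1$ hold, and let $\alpha,\eta\in[1/n,1/2]$. Put*
$$\ell=\ln\frac{c^O+2}{\alpha\eta},\qquad\Delta=C_0\big\{(c^O\ell)^{1/3}+\ell^{1/2}\big\}.$$
*Then*
$$P\big(c^O+\Delta<T\le\hat c^{MB}\big)\le\eta+C\rho_n.\tag{5.1}$$
*Moreover, if $\max_jh_j\ge c^O+2\Delta$, then $P(T>\hat c^{MB})\ge1-2\eta-C\rho_n$.*

The theorem requires no sparsity, no gap between binding and slack inequalities, and no separation among the violated ones. The dimension enters only through the approximation error $\rho_n$.

Under Assumption A.2, there are two consequences. If $c^O\to\infty$, the test is consistent against violations of $(1+\varepsilon)c^O$ standard errors, for every $\varepsilon>0$. If $c^O$ stays bounded, it is consistent whenever $\max_jh_j\to\infty$, with no logarithmic factor in $p$.

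The next result shows that, under independence, $c^O$ is the detection limit among all tests, for every slackness profile.

**Theorem 5.2.** *Consider the Gaussian model with $\Omega=I$. Let $\nu\le0$ satisfy $\nu_1=0$, and let $c=c^O(\nu,I)>0$ and $\tau>0$. The minimum power of any level-$\alpha$ test over the permutations of $(\tau,\nu_2,\dots,\nu_p)$ is at most*
$$\alpha+(1-\alpha)\Phi(\tau-c)+C(\alpha c)^{-1/2}.$$

Together with Section 2.3, the two theorems show that a diverging $\bar c^O$ is, to first order, the minimax separation for the profile $\nu$ over all correlation matrices. One test attains it for all profiles at once. The usual global minimax statement corresponds to $\nu=0$.

### 5.2 Comparison with two-step methods

**Theorem 5.3.** *Fix $\alpha\in(0,1/2]$, $b\in[0,1)$, $\kappa\ge0$ and $\varepsilon>0$, with $b+\kappa>0$. Let $q_p=\sqrt{2\ln p}$, and let $p\to\infty$ in the Gaussian model with $\Omega=I$, $h_1>0$, and $h_j=-(1-b)q_p$ for $j\ge2$. Then $c^O=bq_p+O(1)$.*

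*Consider any test based on $T$ whose critical value is at least $w^{MB}(\{j:Y_j>-\kappa q_p\})$. Its power tends to zero if*
$$h_1\le(1-\varepsilon)\,b_\kappa\,q_p,\qquad\text{where}\quad b_\kappa=\sqrt{1-(1-b-\kappa)_+^2}.$$

The case $\kappa=0$ covers every first step that keeps the inequalities violated in the sample and is followed by a usual SN or bootstrap critical value. Such a test loses at least the factor $b_0/b=\sqrt{2/b-1}$, which is unbounded as $b\downarrow0$.

The procedures of CCK, of BCKL, and of Romano, Shaikh and Wolf use thresholds of magnitude at least $(1+o(1))q_p$ in this design. They are therefore covered with $b_\kappa=1$, and gain nothing to first order over the one-step test. When $b=0$, they need a violation of about $\sqrt{2\ln p}$ standard errors, whereas our test detects any diverging violation.

### 5.3 Comparison with methods that ignore correlation

SN critical values are attractive because they depend on the data only through $Y$. We now find the exact cost of this restriction. Let $s$ be the number of violated inequalities.

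**Theorem 5.4.**

*Part 1. Under the conditions of Theorem 5.1, let $\bar\ell=\ln((\bar c^O+2)/(\alpha\eta))$. Then $\sqrt{2\ln s}\le\bar c^O+2$ and, with probability at least $1-\eta-C\rho_n$,*
$$\hat c^{SN}\le\sqrt{(c^O)^2+2\ln s}+C\bar\ell^{1/2}.$$
*On this event, $\hat c^{SN}\le\sqrt2\,\bar c^O+C\bar\ell^{1/2}$.*

*Part 2. Fix $\alpha\in(0,1/2]$, $\gamma\in(0,1]$ and $\varepsilon\in(0,1/2)$. For all sufficiently large $c$, there is a dimension $p$, with $\ln p=O(c^2)$, such that the following holds in the Gaussian model. Any test that is a function of $Y$ alone, and has level $\alpha$ when $\Omega=I$, has power at most $\alpha+\varepsilon$ at some $(h,\Omega)$ satisfying*
$$\bar c^O\le c,\qquad2\ln s\le\gamma c^2,\qquad\max_jh_j\ge(1-2\varepsilon)\sqrt{1+\gamma}\,c.$$

Thus $\sqrt{1+\gamma}$ is the sharp constant at each sparsity level, and $\sqrt2$ is the sharp constant overall. The reason is that a group of highly correlated violations can imitate the upper tail of a much larger group of independent binding inequalities. The bootstrap distinguishes these two cases, while the values of the $t$-statistics do not. Part 2 does not restrict procedures that use more of the data than $Y$, such as sample splitting.

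## 6 Conclusions

We have measured the cost of unknown slackness by the worst-case ratio of the smallest detectable violation to $\bar c^O$, as $\bar c^O\to\infty$. The ratio is infinite for conventional two-step methods, $\sqrt2$ for the best test based on the $t$-statistics, and one for the bootstrap test (4.1). The bootstrap test also matches the smaller critical value $c^O$ at every correlation matrix. Two questions remain open: how to calibrate $R_\alpha$ sharply, and whether the margin in (5.1) can be made bounded.

## A Appendix

### A.1 Auxiliary results

We use the Gaussian isoperimetric inequality of Borell and of Sudakov and Tsirelson (see Ledoux, 2001). If $g$ is a standard Gaussian vector, $H$ is $K$-Lipschitz, and $m$ is a median of $H(g)$, then
$$P(\pm(H(g)-m)>Ku)\le\bar\Phi(u)\quad\text{for each sign and all }u\ge0.\tag{A.1}$$
Since $\Omega$ has unit diagonal, this applies with $K=1$ to $f(G)$, whenever $f(x)=\max_{j\in J}(a_j+x_j)$.

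**Lemma A.1.** *Let $f$ have this form, let $\omega\in(0,\pi/2]$, and put $U=G\cos\omega+G'\sin\omega$. For each sign and all $u\ge0$,*
$$P\big(\pm(f(U)-f(G))>2u\sin(\omega/2)\big)\le\bar\Phi(u).$$

*Proof.* Rotating $(G,G')$ by $\omega/2$ gives independent $N(0,\Omega)$ vectors $W,W'$ such that
$$U=W\cos(\omega/2)+W'\sin(\omega/2),\qquad G=W\cos(\omega/2)-W'\sin(\omega/2).$$
Given $W$, the difference $f(U)-f(G)$ is odd in $W'$, so it has median zero. It is $2\sin(\omega/2)$-Lipschitz in the standard Gaussian vector generating $W'$. Apply (A.1). ∎

**Proof of Lemma 3.1.** Put $\bar t=\bar T-d$. For integers $k\ge0$, define
$$a_k=\bar T(e^{7k/r}-1),\qquad J_k=\{j:a_k\le-h_j<a_{k+1}\},\qquad v_k=u+k.$$
The sets $J_k$ partition the indices.

*Step 1: the angles.* By continuity, there is a nonrandom $\omega_k\in(0,\pi/2)$ such that
$$(\bar T+a_{k+1})\cos\omega_k-2v_k\sin\omega_k=\bar t+a_{k+1}.\tag{A.2}$$
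Since $2\bar Td\ge r^2$,
$$\begin{aligned}\big((\bar T+a_{k+1})\sin\omega_k+2v_k\cos\omega_k\big)^2&=(\bar T+a_{k+1})^2+4v_k^2-(\bar t+a_{k+1})^2\\&\ge r^2+2a_{k+1}d\ \ge\ r^2e^{7(k+1)/r}.\end{aligned}$$
Take square roots and multiply by $(\bar T+a_k)/(\bar T+a_{k+1})=e^{-7/r}$. This gives
$$(\bar T+a_k)\sin\omega_k\ge re^{7(k-1)/(2r)}-2v_k\ge r+\tfrac72(k-1)-2v_k.\tag{A.3}$$

*Step 2: the good event.* For each nonempty $J_k$, let $f_k(x)=\max_{j\in J_k}(h_j+x_j)$ and
$$U^k=G\cos\omega_k+G'\sin\omega_k,\qquad V^k=G\sin\omega_k-G'\cos\omega_k.$$
Let $j_k$ be the first index attaining $f_k(U^k)$. Since $U^k$ and $V^k$ are independent, $V^k_{j_k}$ is standard normal.

Consider the event that $|T-\operatorname{med}(T)|\le u$ and, for every nonempty $J_k$,
$$f_k(U^k)\ge f_k(G)-2v_k\sin(\omega_k/2),\qquad|V^k_{j_k}|\le v_k.$$
By (A.1) and Lemma A.1, its complement has probability at most
$$2\bar\Phi(u)+3\sum_{k\ge0}\bar\Phi(u+k)\le\frac12e^{-u^2/2}\Big(2+\frac3{1-e^{-u}}\Big)\le3e^{-u^2/2}.$$

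*Step 3: rotating back.* On this event, choose $k$ with $f_k(G)=T$. Write $j,\omega,v,U,V$ for the corresponding quantities. Then
$$U_j\ge T-h_j-2v\sin(\omega/2).$$
Using $2\cos\omega\sin(\omega/2)\le\sin\omega$, equation (A.2), and $T\le\bar T$, we obtain
$$\begin{aligned}Y_j=h_j+U_j\cos\omega+V_j\sin\omega&\ge T\cos\omega-a_{k+1}(1-\cos\omega)-2v\sin\omega\\&=\bar t-(\bar T-T)\cos\omega\ \ge\ T-d.\end{aligned}$$
Next,
$$2\sin\omega\sin(\omega/2)+\cos\omega\le\tfrac12\sin^2\omega+2\sin^2(\omega/2)+\cos\omega\le\tfrac32.$$
Together with $T\ge\bar T-2u$ and (A.3), this yields
$$G'_j=U_j\sin\omega-V_j\cos\omega\ge(\bar T+a_k)\sin\omega-2u-\tfrac32v\ge r-\tfrac{11}2u-\tfrac72\ge r-7u.\qquad∎$$

**Lemma A.2.** *For $w\ge0$ and $\alpha\le1/2$, $R_\alpha(w)\le w+C\sqrt{\ln((w+2)/\alpha)}$.*

*Proof.* Let $x=\ln((w+2)/\alpha)\ge1$ and $r=\lceil w+K\sqrt x\rceil$, where $K\ge1$. Then $r+1\le(w+2)(1+K\sqrt x)$, so $u_r^2\le C(1+\ln K)x$. For a large universal $K$, this gives $8u_r<K\sqrt x$, and hence $r-8u_r>w$. ∎

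The next lemma transfers Gaussian statements to the sample. It follows the smooth-maximum method of Chernozhukov, Chetverikov and Kato (2013). Belloni, Bugni and Chernozhukov (2018) develop a version for min-max statistics.

Let $S=n^{-1/2}\sum_iZ_i$. Define $Y_j^\circ=Y_j$ if $Y_j>0$, and $Y_j^\circ=\min\{h_j+S_j,0\}$ otherwise. The vectors $Y^\circ$ and $Y$ have the same positive part.

Call $F:\mathbb R^{2p}\to\mathbb R$ a *min-max function* if it is a minimum of maxima of minima of affine functions $f_1,\dots,f_N$, whose linear parts $\dot f_i$ have coefficient vectors of $\ell_1$-norm at most 3.

**Lemma A.3.** *Under Assumption A.1, the following statements hold.*

*(a) With probability at least $1-C\rho_n$, $\|S\|_\infty\le3\sqrt L$ and $\max_j|\sigma_j/\hat\sigma_j-1|\le1/2$.*

*(b) Let $A\ge1$ and $\delta=1/(A\sqrt L)$. If $F$ is a min-max function with $\ln N\le AL$, and $\max_jh_j\le A\sqrt L$, then*
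$$P(F(Y^\circ,Y^*)<-\delta)\le P(F(h+G,G')<0)+C_A\rho_n,$$
*where $C_A$ depends only on $A$.*

*Proof.* We may assume that $\rho_n\le1$. Note that $M_n,B_n,L\ge1$.

*Step 1: smoothing.* Put $\varepsilon=\delta/4$ and $\beta=3AL/\varepsilon$. Replace each maximum or minimum of functions $H_b$ by $H=\pm\beta^{-1}\ln\sum_be^{\pm\beta H_b}$. The resulting function $F_\beta$ satisfies $|F_\beta-F|\le\varepsilon$.

Let angle brackets denote averages with weights proportional to $e^{\pm\beta H_b}$. Derivatives in a fixed direction satisfy
$$\begin{aligned}H'&=\langle H_b'\rangle,\qquad H''=\langle H_b''\rangle\pm\beta\operatorname{Var}(H_b'),\\H'''&=\langle H_b'''\rangle\pm3\beta\operatorname{Cov}(H_b',H_b'')+\beta^2\big\langle(H_b'-\langle H_b'\rangle)^3\big\rangle.\end{aligned}$$
Let $\pi_i(x)$ be the product of the three weights leading to $f_i$. Then $\sum_i\pi_i(x)=1$. Every intermediate function is 3-Lipschitz in $\|\cdot\|_\infty$, so $\pi_i(x+v)\le e^{18\beta\|v\|_\infty}\pi_i(x)$.

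Choose a smooth $g:\mathbb R\to[0,1]$ that equals one on $(-\infty,-2\varepsilon]$ and zero on $[-\varepsilon,\infty)$, with $|g^{(k)}|\le C\varepsilon^{-k}$ for $k\le3$. Then $\Psi=g\circ F_\beta$ satisfies
$$1\{F<-3\varepsilon\}\le\Psi\le1\{F<0\}.$$
Applying the derivative formulas at each of the three levels, together with Hölder's inequality, gives
$$\sum_{j,k}|\partial_{jk}\Psi|\le C\beta/\varepsilon,\qquad|\partial_v^3\Psi(x)|\le C\frac{\beta^2}\varepsilon\sum_i\pi_i(x)|\dot f_i(v)|^3.\tag{A.4}$$

*Step 2: replacing the observations.* Replace the $Z_i$ one at a time by independent $N(0,\Omega)$ vectors. Taylor terms up to order two have equal expectations. Separating the cases $\beta\|v\|_\infty\le1$ and $\beta\|v\|_\infty>1$, the remainder for an increment $v$ at the point $x$ is at most
$$C\frac{\beta^2}\varepsilon\Big\{\sum_i\pi_i(x)|\dot f_i(v)|^3+\beta\|v\|_\infty^4\Big\}.$$
The increment is independent of $x$, and $E\|G\|_\infty^4\le CL^2$. Summing over observations,
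$$|E\Psi(h+S,G')-E\Psi(h+G,G')|\le C_A\Big\{\frac{M_nL^{7/2}}{\sqrt n}+\frac{L^5(B_n^4+L^2)}n\Big\}\le C_A\rho_n.$$

*Step 3: the bootstrap.* Nemirovski's inequality (Dümbgen et al., 2010) states that i.i.d. centered vectors $W_i\in\mathbb R^q$ satisfy
$$E\Big\|n^{-1}\sum_iW_i\Big\|_\infty^2\le Cn^{-1}\ln(2q)\,E\|W_1\|_\infty^2.$$
Let $\hat\Sigma$ be the sample covariance matrix of the $Z_i$, and put $D=\|\hat\Sigma-\Omega\|_\infty$. Applying the inequality to $Z_i$ and to $Z_iZ_i^\top-\Omega$ gives
$$ED\le CB_n^2\sqrt{L/n}\le C\rho_nL^{-3}.$$
Given the data, $Y^*$ is centered Gaussian, and its covariance differs from $\Omega$ by at most $2D$ in each entry. Gaussian interpolation and (A.4) imply
$$|E\Psi(h+S,Y^*)-E\Psi(h+S,G')|\le C_AL^2ED\le C_A\rho_n.$$
Consequently, for every $h$,
$$P(F(h+S,Y^*)<-3\varepsilon)\le P(F(h+G,G')<0)+C_A\rho_n.\tag{A.5}$$

*Step 4: studentization.* Apply (A.5) with $A=2$ to $F(y,y')=2\sqrt L-\|y-h\|_\infty$. Since $P(\|G\|_\infty>2\sqrt L)\le1/n$, this gives the bound on $S$ in (a). If $D\le1/2$, then $|\sigma_j/\hat\sigma_j-1|\le D$ for all $j$. Markov's inequality completes the proof of (a).

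For (b), with probability at least $1-C_A\rho_n$, we have $\|S\|_\infty\le3\sqrt L$ and $D\le1/(12A(A+3)L)$. On this event,
$$\|Y^\circ-h-S\|_\infty\le D(A+3)\sqrt L\le\varepsilon/3.$$
Since $F$ is 3-Lipschitz, (b) follows from (A.5). ∎

In the Gaussian model, the proofs below apply with $Y^\circ=Y$ and $\delta=0$. Lemma A.3 and the upper bound on $h$ are then not needed.

### A.2 Results for size control

**Proof of Theorem 4.1.** The first inequality holds because $w^{MB}\le w^{SN}$ and $R_\alpha$ is nondecreasing.

For the second, let $r_{\max}=R_\alpha(\sqrt{2\ln p})\le C\sqrt L$. For integers $1\le r\le r_{\max}$, put
$$\bar T_r=\operatorname{med}\big(\max_j(h_j+G_j)\big)+u_r.$$
When $r\le\bar T_r$, also put $d_r=\bar T_r-\sqrt{\bar T_r^2-r^2}$. Let $F(y,y')$ be the minimum of all the functions
$$\bar T_r-\max_ky_k\qquad(r\le r_{\max})$$
and
$$\max_j\min\big\{y_j-\max_ky_k+d_r,\ \ y_j'-r+7u_r\big\}\qquad(r\le\min\{r_{\max},\bar T_r\}).$$
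This is a min-max function. Since $u_r\ge7/3$, Lemma 3.1 and (A.1) give
$$P(F(h+G,G')<0)\le\sum_{r\ge1}3e^{-u_r^2/2}=\alpha/2.$$

Choose a universal $A\ge1$ such that $\ln N\le AL$ and $\bar T_r\le A\sqrt L$ for all $r\le r_{\max}$. By Lemma A.3(b) and Markov's inequality, with probability at least $1-\alpha-C\rho_n$,
$$P(F(Y^\circ,Y^*)\ge-\delta\mid\text{data})>1/2.\tag{A.6}$$

We show that (A.6) rules out rejection. Suppose that $T>\hat c^{MB}$. Then $T=\max_jY_j^\circ>0$, and there are $t\ge0$ and $r\le r_{\max}$ such that
$$T^2>t^2+(r+1)^2,\qquad w^{MB}(\hat J(t))<r-8u_r.\tag{A.7}$$
By (A.6), $T\le\bar T_r+\delta$. In particular, $\bar T_r>r$.

The function $x-\sqrt{x^2-(r+1)^2}$ is decreasing for $x\ge r+1$. Also, $2\bar T_r\delta+\delta^2\le3\le2r+1$. Therefore
$$T-t>\bar T_r+\delta-\sqrt{(\bar T_r+\delta)^2-(r+1)^2}\ge d_r+\delta.$$
By (A.6), with conditional probability above one half, some $j$ satisfies
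$$Y_j^\circ\ge T-d_r-\delta>t,\qquad Y_j^*\ge r-7u_r-\delta\ge r-8u_r.$$
Such an index belongs to $\hat J(t)$. Hence $w^{MB}(\hat J(t))\ge r-8u_r$, which contradicts (A.7). ∎

### A.3 Results for power comparison

**Proof of Theorem 5.1.** Write $c=c^O$, and note that $0\le c\le\sqrt{2L}$.

*Step 1: very large violations.* Taking $t=0$ in (4.1) gives $\hat c^{MB}\le C_1\sqrt L$ for a universal $C_1$. Put $A=3+2C_1$. If $\max_jh_j>A\sqrt L$, Lemma A.3(a) shows that $T>C_1\sqrt L$ with probability at least $1-C\rho_n$, and both claims follow. We may thus assume that $\max_jh_j\le A\sqrt L$.

*Step 2: the angle.* Let $u=\sqrt{2\ln(3/\eta)}>1$. By Lemma A.2, there is a $z\in(0,C\sqrt\ell]$ such that $R_\alpha(w)\le w+z$ for $0\le w\le c+2u$. Put
$$Q=z+3u,\qquad\Delta_0=12Q+6(Q^2c)^{1/3}.$$
For a large enough $C_0$, we have $\Delta_0\le\Delta$. Define $\omega\in(0,\pi/3]$ by
$$1-\cos\omega=\frac{\Delta_0}{2(c+\Delta_0)}.$$
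Treating the cases $\Delta_0\ge c$ and $\Delta_0<c$ separately gives
$$\frac{\Delta_0}4\tan\frac\omega2\ \ge\ \frac{\Delta_0}8\sqrt{\frac{\Delta_0}{c+\Delta_0}}\ \ge\ Q.\tag{A.8}$$
Moreover, $\sin^2\omega\ge1-\cos\omega\ge1/(2c+2)$. Since $A\ge3$, it follows that $\delta=1/(A\sqrt L)\le\sin\omega$.

*Step 3: the good event.* Consider the following three statements about $(y,y')$:

1. $y_j-(h_j)_+\le c+u$ for all $j$.
2. $y'_j\le c+u$ for all $j$ with $h_j>0$.
3. $y_j\cos\omega+y'_j\sin\omega+(1-\cos\omega)h_j\le\max_ky_k+2u\sin(\omega/2)$ for all $j$.

At $(h+G,G')$, each fails with probability at most $\bar\Phi(u)\le\eta/6$. For the first two, use (A.1) and the fact that $c$ is at least the median of $\max_j(\nu_j+G_j)$. For the third, use Lemma A.1.

The smallest margin in these inequalities is a min-max function with $N\le p^2+2p$. Apply Lemma A.3(b) and Markov's inequality. With probability at least $1-\eta-C\rho_n$, the data have the following property: with conditional probability above one half, all three statements hold at $(Y^\circ,Y^*)$ after $\delta$ is added to their right-hand sides.

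*Step 4: rejection.* Suppose that the data have this property and that $T>c+\Delta_0$. Take $t=T\cos\omega$, so that $c+\Delta_0/2<t<T$. Write $w=w^{MB}(\hat J(t))$.

By the first statement, every $j\in\hat J(t)$ satisfies
$$h_j>\Delta_0/2-u-\delta\ge\Delta_0/4.$$
The second statement then gives $w\le c+2u$. The third bounds $Y_j^*\sin\omega$, for all $j\in\hat J(t)$, by
$$T\sin^2\omega-(1-\cos\omega)\Delta_0/4+2u\sin(\omega/2)+\delta.$$
Dividing by $\sin\omega$ and using (A.8),
$$w\le T\sin\omega-Q+\frac u{\cos(\omega/2)}+1<T\sin\omega-z.$$
Thus $R_\alpha(w)<T\sin\omega$, and so $\hat c^{MB}\le\sqrt{t^2+R_\alpha(w)^2}<T$. This proves (5.1).

Finally, suppose that $h_j\ge c+2\Delta$. Lemma A.3(b), applied to $F=y_j-h_j+u$, gives $T\ge h_j-u-1>c+\Delta$ with probability at least $1-\eta-C\rho_n$. Combining this with (5.1) proves the second claim. ∎

**Proof of Theorem 5.2.** We may assume that $\alpha c\ge2$. Averaging a test over permutations preserves its level and does not reduce its minimum power. We may therefore assume that the test $\psi$ is symmetric. Put $g(y)=E\psi(y,Y_2,\dots,Y_p)$.

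Since $\sum_j\bar\Phi(c-\nu_j)\ge\alpha$ and $\varphi(x)\ge x\bar\Phi(x)$,
$$\Lambda:=\sum_{j\ge2}\varphi(c-\nu_j)\ge\alpha c-1\ge\alpha c/2.$$
Let $\pi_0\ge\pi_1$ be the probabilities of $[-c,c]$ under $N(0,1)$ and $N(\tau,1)$. Let $q_0,q_1$ be the corresponding conditional densities, and put $q=(q_0+q_1)/2$. Then $q\le1/\pi_1$.

For $j\ge2$, the density of $Y_j$ is at least $e_jq$, where $e_j=\pi_1\varphi(c-\nu_j)$. We can thus generate $Y_j$ from $q$ with probability $e_j$, and from a residual distribution otherwise. Condition on the set of indices generated from $q$, of size $k-1$, and on the residual draws.

By symmetry of $\psi$, drawing $Y_1$ from $q_b$ is equivalent to giving the remaining $k$ coordinates the density $k^{-1}\sum_iq_b(y_i)/q(y_i)$ relative to $q^{\otimes k}$. Under $q$, the function $(q_1-q_0)/q$ is centered and bounded by 2. The two laws therefore differ by at most $k^{-1/2}$ in total variation. Furthermore,
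$$E(1/k)=\int_0^1\prod_{j\ge2}(1-e_jx)\,dx\le\frac1{\pi_1\Lambda}.$$
Hence $\int g(q_1-q_0)\le(\pi_1\Lambda)^{-1/2}$.

Validity at $\nu$ gives $\int gq_0\le\alpha/\pi_0$. The power is thus at most
$$1-\pi_1+\pi_1\alpha/\pi_0+\Lambda^{-1/2}.$$
The result follows from $\pi_0=1-2\bar\Phi(c)$ and $\pi_1\ge\Phi(c-\tau)-\bar\Phi(c)$. ∎

**Proof of Theorem 5.3.** The maximum of $N$ independent standard normal variables is $\sqrt{2\ln N}+o_P(1)$. Hence $\max_{j\ge2}Y_j=bq_p+o_P(1)$. This gives the expression for $c^O$, and also $T\le\max\{h_1,bq_p\}+O_P(1)$.

The number of indices $j\ge2$ with $Y_j>-\kappa q_p$ is binomial with mean $p^{b_\kappa^2+o(1)}\to\infty$. The critical value is therefore at least $(b_\kappa+o_P(1))q_p$. Since $b_\kappa>b$, the rejection probability tends to zero. ∎

**Proof of Theorem 5.4.**

*Part 1.* We have $s\bar\Phi(\bar c^O)\le\alpha\le1/2$ and $\bar\Phi(x)\ge\varphi(x+1)$ for $x\ge0$. Together these give $\sqrt{2\ln s}\le\bar c^O+2$.

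Put $u=\sqrt{2\ln(1/\eta)}$ and $t=c^O+u+1$. Recentering the violated moments to mean zero does not change the other $t$-statistics. Apply Lemma A.3(b) to the recentered data, with $F=c^O+u-\max_jy_j$, and use (A.1). With probability at least $1-\eta-C\rho_n$, the set $\hat J(t)$ contains only violated inequalities. On this event,
$$\hat c^{SN}\le\sqrt{t^2+R_\alpha\big(\sqrt{2\ln s}\big)^2}.$$
Lemma A.2 and the triangle inequality give the stated bounds.

*Part 2.* We construct priors on the null and the alternative under which the laws of $Y$ merge as $c\to\infty$. Put
$$t=(1-\varepsilon)c,\quad a=t\sqrt{1+\gamma},\quad m=\frac{3c}\varepsilon,\quad p=\Big\lfloor\frac\alpha{2\bar\Phi(c+m)}\Big\rfloor,\quad q=\frac1{p\bar\Phi(a)}.$$
Then $\ln p=O(c^2)$ and $q\to0$. Let $\xi$ be uniform on $[0,\sqrt c]$.

Under the null prior, $\Omega=I$. Given $\xi$, the $h_j$ are independent, and equal $-\xi$ with probability $q$ and $-m$ otherwise. Given $\xi=x$, the $Y_j$ are i.i.d. with density
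$$f_{0,x}(y)=(1-q)\varphi(y+m)+q\varphi(y+x).$$

Under the alternative prior, each index belongs to a set $V$ independently with probability $q\bar\Phi(t)$. For $j\in V$, set $h_j=\zeta_j-\xi$, where the $\zeta_j$ are independent standard normal variables conditioned to exceed $t$. Set $h_j=-m$ otherwise. Choose $\Omega$ so that the coordinates in $V$ share a single error $W\sim N(0,1)$, while all other errors are independent. Given $\xi-W=x$, the $Y_j$ are i.i.d. with density
$$f_{1,x}(y)=(1-q\bar\Phi(t))\varphi(y+m)+q\varphi(y+x)1\{y+x>t\}.$$

We first check the constraints. For large $c$, the violated set is exactly $V$, and
$$E|V|=\bar\Phi(t)/\bar\Phi(a)=\exp(\gamma t^2/2+O(1)).$$
By Markov's inequality, with probability tending to one, $s\le e^{\gamma c^2/2}$ and $s\bar\Phi(c)\le\alpha/2$. The second bound and the choice of $p$ give $\bar c^O\le c$.

The number of $j\in V$ with $\zeta_j>a-1$ is binomial with mean $\bar\Phi(a-1)/\bar\Phi(a)\to\infty$. Hence, with probability tending to one,
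$$\max_jh_j\ge a-1-\sqrt c\ge(1-2\varepsilon)\sqrt{1+\gamma}\,c.$$

We next compare the laws of $Y$. Let $x\in[0,\sqrt c]$. For large $c$, we have $f_{1,x}(y)\ge\varphi(y+m)/2$, and
$$f_{0,x}(y)-f_{1,x}(y)=q\big[\varphi(y+x)1\{y+x\le t\}-\Phi(t)\varphi(y+m)\big].$$
Since $\varphi(y+x)/\varphi(y+m)$ is increasing in $y$,
$$\int\frac{(f_{0,x}-f_{1,x})^2}{f_{1,x}}\le2q^2\int_{-\infty}^{t-x}\frac{\varphi(y+x)^2}{\varphi(y+m)}\,dy\le\frac{q^2}{\varphi(t+m)}=:\chi.$$
Moreover,
$$\ln(p\chi)=a^2-\tfrac12(c+m)^2+\tfrac12(t+m)^2+O(\ln c)\le-c^2+O(\ln c).$$
The chi-square divergence between the product laws is at most $(1+\chi)^p-1$, which tends to zero uniformly in $x\in[0,\sqrt c]$. In addition, the total variation distance between the laws of $\xi$ and $\xi-W$ is at most $E|W|/\sqrt c$. The two laws of $Y$ therefore merge in total variation.

It follows that the average power under the alternative prior is at most $\alpha+o(1)$, uniformly over the tests in the statement. The constraints hold with prior probability tending to one. Hence some alternative satisfying them has power at most $\alpha+\varepsilon$. ∎

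## References

Andrews, D. W. K. and G. Soares (2010). Inference for parameters defined by moment inequalities using generalized moment selection. *Econometrica* 78.

Andrews, I., J. Roth and A. Pakes (2023). Inference for linear conditional moment inequalities. *Review of Economic Studies* 90.

Bai, Y., A. Santos and A. M. Shaikh (2022). A two-step method for testing many moment inequalities. *Journal of Business & Economic Statistics* 40.

Belloni, A., F. A. Bugni and V. Chernozhukov (2018). Subvector inference in partially identified models with many moment inequalities. arXiv:1806.11466.

Bugni, F. A., M. Caner, A. B. Kock and S. Lahiri (2016). Inference in partially identified models with many moment inequalities using Lasso. arXiv:1604.02309.

Chatterjee, S., A. Dembo and J. Ding (2013). On level sets of Gaussian fields. arXiv:1310.5175.

Chernozhukov, V., D. Chetverikov and K. Kato (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Annals of Statistics* 41.

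Chernozhukov, V., D. Chetverikov and K. Kato (2019). Inference on causal and structural parameters using many moment inequalities. *Review of Economic Studies* 86.

Cox, G. and X. Shi (2023). Simple adaptive size-exact testing for full-vector and subvector inference in moment inequality models. *Review of Economic Studies* 90.

Ding, J., R. Eldan and A. Zhai (2015). On multiple peaks and moderate deviations for the supremum of a Gaussian field. *Annals of Probability* 43.

Dümbgen, L., S. van de Geer, M. Veraar and J. Wellner (2010). Nemirovski's inequalities revisited. *American Mathematical Monthly* 117.

Ellis, J. L., J. Pecanka and J. Goeman (2020). Gaining power in multiple testing of interval hypotheses via conditionalization. *Biostatistics* 21.

Hansen, P. R. (2005). A test for superior predictive ability. *Journal of Business & Economic Statistics* 23.

Kim, I. and A. Ramdas (2025). Locally minimax optimal and dimension-agnostic discrete argmin inference. arXiv:2503.21639.

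Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society.

Ota, H. (2026). Sharp bounds for near-maximizers of Gaussian processes. arXiv:2611.16233.

Romano, J. P., A. M. Shaikh and M. Wolf (2014). A practical two-step method for testing moment inequalities. *Econometrica* 82.

Zhao, Q., D. S. Small and W. Su (2019). Multiple testing when many p-values are uniformly conservative, with application to testing qualitative interaction in educational interventions. *Journal of the American Statistical Association* 114.
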